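# The Center-Stable Set of Stochastic Gradient Descent Is Not a Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Near an unstable global minimum, the initializations from which gradient descent converges lie on a center-stable manifold. Chemnitz and Engel proved that stochastic gradient descent (SGD) also avoids unstable minima, by an argument that averages over the order of the training examples. We ask what the exceptional initializations look like when this order is frozen. We prove that, almost surely, they locally have Hausdorff codimension at least one. Nevertheless, under explicit conditions on the minimum, they cannot be covered by countably many hypersurfaces, so no random center-stable manifold exists. Finally, for almost every order we construct a smooth network whose global minima are all unstable, but for which SGD with that order converges to them from an open set.

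## 1 Introduction

An overparameterized network fits its training data on a whole manifold of parameters, and the optimizer decides which of these global minima is returned. A finite learning rate restricts the choice by making some minima unstable. For gradient descent (GD), the reason that such minima are not found is geometric. Every orbit that stays near an unstable minimum lies on a Lipschitz graph of positive codimension, the center-stable manifold. A random initialization misses this graph and its preimages.

Chemnitz and Engel (2024) proved the corresponding avoidance theorem for SGD, with instability defined by the positivity of a Lyapunov exponent. Their proof is *annealed*: it fixes the initialization and averages over the sequence of training examples, which we call the *seed*. In their Section 3.7 they discuss the *quenched* alternative of fixing the seed and building a center-stable manifold for it. They report knowing no such construction that covers an open set of minima.

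This raises a question about the set that such a manifold would have to contain. *For one fixed typical seed, what is the set of initializations from which SGD converges to an unstable minimum?* The annealed theorem and Fubini's theorem show that it is Lebesgue-null, but they do not describe its geometry.

### 1.1 Contributions

- We improve "Lebesgue-null" to "Hausdorff codimension at least one". This holds locally for smooth networks and globally for analytic ones (Theorem A).
- We show that, for a class of minima with one unstable direction, the exceptional set is not even σ-finite for hypersurface measure (Theorem B). Hence Theorem A is sharp, and the missing manifold does not exist.
- We show that no full-measure set of seeds makes the avoidance theorem true for all smooth networks at once. Almost every seed is defeated by an arbitrarily small perturbation of one fixed least-squares problem (Theorem C).

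The last two results have a common source. A typical seed contains rare times at which the stable and unstable directions are almost tangent. At these times a very weak nonlinearity can return an escaping orbit to the minima.

### 1.2 Related Literature

The center-stable manifold argument for deterministic optimizers is developed by Lee et al. (2017). Random invariant manifold theory (Liu and Qian, 1995; Arnold, 1998) describes orbits that approach a given fixed point exponentially fast, or remain in a time-dependent neighborhood of it. Chen et al. (2025) apply it to randomized coordinate descent at isolated saddles, after proving separately that convergence there is exponential. Our results make no assumption on the speed of convergence.

Gorodetski and Kleptsyn (2021) freeze the noise in a monotone one-parameter family of random $\mathrm{SL}(2,\mathbb R)$ products. They find a dense, zero-dimensional set of exceptional parameters. That effect is linear, whereas Theorems B and C rely on nonlinearity and occur even when the linearization is the same at every minimum.

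Several of our tools are borrowed. Theorem A uses the reparametrization method of Yomdin (1987) and the covering argument behind the boxing inequality (Gustin, 1960). Theorem B follows short curves under random maps, as do, for example, DeWitt and Dolgopyat (2024). Theorem C uses Mañé's idea of exchanging Oseledets directions (see Bochi, 2002), and its open set is analogous to the wandering domains of Colli and Vargas (2001).

### 1.3 Organization of the Paper

Section 2 fixes the setting and states the results. Section 3 contains the proofs, beginning with an overview. Appendix A shows that the hypotheses of Theorems B and C can be met.

## 2 Setting and Main Results

### 2.1 Network Model and Learning Algorithm

Let $\mathfrak F$ be a $C^\infty$ network function with parameter $x\in\mathbb R^D$, and let $(y_i,z_i)_{i\in[N]}$ be training data, where $N<D$. Put $f_i(x)=\mathfrak F(x,y_i)-z_i$ and $\mathcal L_i=f_i^2/2$. Any smooth functions $f_1,\dots,f_N$ can arise in this way. The set of interpolating minima is $\mathcal M=\{f_1=\dots=f_N=0\}$.

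**Hypothesis 1.** For every $p\in\mathcal M$, the vectors $a_i(p)=\nabla f_i(p)$ are linearly independent.

We assume this throughout. Then $\mathcal M$ is a manifold with normal space $\mathcal N(p)=\operatorname{span}\{a_i(p)\}$.

Fix a learning rate $\eta>0$ and let $\mathcal G_i(x)=x-\eta\nabla\mathcal L_i(x)$. A seed is a sequence $\omega\in[N]^{\mathbb N}$ of independent uniform letters, and $\theta$ is the shift. SGD is the cocycle
$$\varphi^{(n)}_\omega=\mathcal G_{\omega_n}\circ\dots\circ\mathcal G_{\omega_1}.$$
A finite word acts by the corresponding composition.

### 2.2 Linear Stability

At $p\in\mathcal M$, the derivative of $\mathcal G_i$ is $A_i=I-\eta a_ia_i^t$. It fixes $a_i^\perp$ and multiplies $a_i$ by $-s_i$, where
$$s_i=\eta|a_i|^2-1 .$$
Let $\Phi^{(n)}_\omega=D\varphi^{(n)}_\omega(p)$, and let $\Psi^{(n)}_\omega$ be its restriction to $\mathcal N(p)$. We write $\lambda_1(p)\ge\dots\ge\lambda_N(p)$ for the Lyapunov exponents of $\Psi$, with multiplicity.

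Following Chemnitz and Engel, we call $p$ *regular* if $s_i\notin\{0,1\}$ for all $i$, and the $a_i$ cannot be divided into two nonempty, mutually orthogonal groups. Let $\mathcal M_+$ be the set of regular minima with $\lambda_1>0$.

Given $x^*\in\mathcal M$, let $B_r$ be the closed ball of radius $r$ around it, and set
$$K_n^r(\omega)=\{x:\varphi^{(k)}_\omega(x)\in B_r\text{ for }0\le k\le n\},\qquad K^r(\omega)=\bigcap_nK_n^r(\omega).$$
We use two facts about $x^*\in\mathcal M_+$ from Chemnitz and Engel (2024, Sections 3.7 and 3.9).

- **(F1)** The matrices $A_i$ preserve no finite union of proper nonzero subspaces of $\mathcal N(x^*)$.
- **(F2)** There are $r_0,q,c,C>0$ such that $\mathbb P(x\in K_n^{r_0})\le Ce^{-cn}\operatorname{dist}(x,\mathcal M)^{-q}$ for all $n$ and all $x\notin\mathcal M$.

**Definition 2.1.** Two training examples, labelled 1 and 2, form an *elliptic pair* at $x^*$ if $s_1>1$, $s_2>0$ and
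$$\eta^2\langle a_1,a_2\rangle^2=s_1+s_2+2\sqrt{s_1s_2}\cos\vartheta$$
for some $\vartheta\in(0,\pi)\setminus\pi\mathbb Q$.

Apart from irrationality, the last condition says that $\sqrt{s_1}$, $\sqrt{s_2}$ and $\eta|\langle a_1,a_2\rangle|$ are the sides of a triangle. On the plane $P=\operatorname{span}(a_1,a_2)$, the matrix $T=A_1A_2$ has determinant $s_1s_2$ and trace $2\sqrt{s_1s_2}\cos\vartheta$. Its eigenvalues there are therefore $\sqrt{s_1s_2}\,e^{\pm i\vartheta}$.

For an elliptic pair with $s_1s_2>1$, we also need a measure of nonlinearity. Let $\zeta_0\in P$ be a unit vector orthogonal to $a_1$, let $g_2(\zeta)=\frac12D^2(\mathcal G_1\circ\mathcal G_2)(x^*)[\zeta,\zeta]$, and define
$$\beta=\tfrac12D^2f_1(x^*)[\zeta_0,\zeta_0]+\sum_{k\ge1}\big\langle a_1,T^{k-1}g_2(T^{-k}\zeta_0)\big\rangle .\tag{2.1}$$
The series converges geometrically. Appendix A shows that $\beta\neq0$ for almost all gradients and Hessians of such a pair.

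### 2.3 Main Results

Let $W(\omega)$ be the set of initializations whose orbits converge to a point of $\mathcal M_+$. Let $Z(\omega)$ be the set of $x$ at which some $D\varphi_\omega^{(n)}(x)$ is singular.

**Theorem A.** *For almost every $\omega$,*
$$\dim_H\big(W(\omega)\setminus Z(\omega)\big)\le D-1 .$$
*If the $f_i$ are real-analytic, then $\dim_HW(\omega)\le D-1$ almost surely.*

Let $W_r(\omega)$ be the set of points of $K^r(\omega)$ whose orbits converge to a point of $\mathcal M$.

**Theorem B.** *Let $x^*$ be regular with $\lambda_1>0>\lambda_2$. Suppose that it has an elliptic pair with $s_1s_2>1$ and $\beta\ne0$. Then, for almost every $\omega$ and every $r>0$, the set $W_r(\omega)$ is not σ-finite for the Hausdorff measure $\mathcal H^{D-1}$. For small $r$ it has dimension exactly $D-1$.*

In particular, there is no sequence of Lipschitz hypersurfaces $S_n(\omega)$ such that every orbit converging near $x^*$ lies on $S_n(\omega)$ at some time $n$. This is the property on which the proof for GD rests. Some nonlinearity assumption is necessary, since for affine $f_i$ the convergent initializations form an affine subspace.

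**Theorem C.** *Let $N=2$ and $f_i(x)=\langle a_i,x\rangle$. Suppose that the two examples form an elliptic pair with $s_1s_2<1$, and that $\lambda_1>0$. For almost every $\omega$ there is a smooth $\tilde f_2$, arbitrarily $C^\infty$-close to $f_2$, such that the network $(f_1,\tilde f_2)$ has the following properties.*

*(i) Its set of minima is $\mathcal M$, and $\tilde f_2-f_2$ vanishes to infinite order there. In particular, every minimum is regular and has $\lambda_1>0$.*

*(ii) Its SGD maps are diffeomorphisms of $\mathbb R^D$.*

*(iii) For every nonempty relatively open $U\subseteq\mathcal M$, SGD with seed $\omega$ converges to a point of $U$ from a nonempty open set of initializations.*

Thus, for this seed and a Gaussian initialization, every minimum belongs to the support of the limit of SGD. If the seed is drawn afresh, that support is empty by the theorem of Chemnitz and Engel.

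### 2.4 Possible Extensions and Outlook

When $u\ge2$ exponents are positive, we expect the dimension to be $D-u$, but we prove only the bound $D-1$. Theorem B applies to polynomial networks, although we have not checked its hypotheses for particular architectures used in practice. The perturbation in Theorem C is not analytic, and we do not know whether an analytic example exists.

## 3 Proofs of the Main Results

### 3.1 Overview

For Theorem A, we enclose $K^r$ in sets of exponentially small volume and slowly growing perimeter (Section 3.2). Section 3.3 collects two deterministic tools. For Theorem B, we follow short curves that cross $\mathcal M$. Such a curve survives with high probability (Section 3.4), and a suitable word folds it into two curves of the same kind (Section 3.5). This produces a binary tree of convergent orbits (Section 3.6). Theorem C is proved in Section 3.7.

The constants $c,C>0$ may change from line to line. We fix $L\ge2$ bounding the first two derivatives of all $\mathcal G_i$ on $B_2$. If $p\in\mathcal M\cap B_1$ and $|x-p|\le L^{-m}$, the chain rule gives
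$$\max_{k\le m}|\varphi^{(k)}_\omega(x)-p|\le L^m|x-p|,\qquad\|D^2\varphi_\omega^{(m)}(x)\|\le L^{2m}.\tag{3.1}$$

### 3.2 The Dimension Bound

Let $x^*\in\mathcal M_+$, and translate it to the origin. The first lemma is a version of Yomdin's estimate for curves.

**Lemma 3.1.** *For every $\varepsilon>0$ and every sufficiently small $r$, there is $C$ such that, for all $\omega$ and $n$,*
$$\int_{K_n^r(\omega)}\|D\varphi^{(n)}_\omega(x)\|\,dx\le Ce^{\varepsilon n}.$$

**Proof.** Fix integers $l\ge2$ and $m\ge1$. Restrictions of curves to subintervals will always be reparametrized affinely by $[0,1]$. Call $\sigma:[0,1]\to\mathbb R^D$ *small* if $|\sigma^{(j)}|\le r$ for $1\le j\le l$.

Let $\sigma$ be a small curve meeting $B_r$, and let $g$ be a composition of $m$ SGD maps. Then
$$(g\circ\sigma)^{(l)}=Dg\,\sigma^{(l)}+O_{l,m}(r^2),$$
which has norm at most $2L^mr$ for small $r$. Cut $[0,1]$ into $\lceil(2L^m)^{1/l}\rceil$ equal intervals. On each of them, Taylor's formula gives $g\circ\sigma=Q+R$, where $Q$ is a polynomial of degree less than $l$ and $|R^{(j)}|\le r$ for $0\le j\le l$.

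The parameters sent into $B_r$ lie in $\{|Q|\le2r\}$, a union of at most $2l$ intervals. On each of these, equivalence of norms on polynomials bounds all derivatives of $Q$ by $C_lr$. A further subdivision, into a number of pieces depending only on $l$, therefore gives small curves.

Altogether, the part of $g\circ\sigma$ in $B_r$ is covered by at most $C_l'L^{m/l}$ small subcurves. Choose $l$, and then $m$, so that this number is at most $e^{\varepsilon m}$. Now start from the two halves of any chord of $B_r$ and iterate. The image under $\varphi^{(n)}_\omega$ of the part of the chord in $K_n^r$ has length at most $Ce^{\varepsilon n}$, counted with multiplicity. Integrating over the chords parallel to each coordinate axis proves the lemma. ∎

**Proposition 3.2.** *For every $\delta>0$ there is $r>0$ such that $\dim_HK^r(\omega)\le D-1+\delta$ almost surely.*

**Proof.** The points of $B_{r_0}$ within distance $d$ of $\mathcal M$ have volume $O(d)$. Apply (F2) to the remaining points, with $d=e^{-cn/(2q)}$. This shows that $\mathbb E\operatorname{Leb}(K_n^{r_0})$ decays exponentially. By Borel–Cantelli there is $c_0>0$ such that, almost surely, $\operatorname{Leb}(K_n^{r_0})\le e^{-c_0n}$ for large $n$.

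Choose $\varepsilon<c_0\delta/D$, and choose $2r\le r_0$ small enough for Lemma 3.1. The function $d_n=\max_{k\le n}|\varphi_\omega^{(k)}|$ is locally Lipschitz. The coarea formula gives
$$\int_r^{2r}\operatorname{Per}\{d_n<t\}\,dt\le\int_{K_n^{2r}}|\nabla d_n|\le\sum_{k\le n}\int_{K_k^{2r}}\|D\varphi_\omega^{(k)}\|\le Ce^{\varepsilon n}.$$
Hence $K^r$ lies in an open set $E$ of volume at most $e^{-c_0n}$ and perimeter at most $Ce^{\varepsilon n}$.

Consider the maximal dyadic cubes in which $E$ has density greater than $2^{-D-1}$. They are disjoint, cover $E$, and have sides $\ell_j\le Ce^{-c_0n/D}$. By maximality, the density of $E$ in each is at most $1/2$. The relative isoperimetric inequality in these cubes gives $\sum_j\ell_j^{D-1}\le C\operatorname{Per}(E)$. Consequently,
$$\sum_j\ell_j^{D-1+\delta}\le Ce^{(\varepsilon-c_0\delta/D)n}\longrightarrow0 .\qquad∎$$

**Proof of Theorem A.** Given $\delta$, cover $\mathcal M_+$ by the interiors of countably many balls from Proposition 3.2. If $x\in W\setminus Z$, then some $\varphi_\omega^{(n)}(x)$ belongs to the set $K^r(\theta^n\omega)$ of one of these balls. Moreover, $\varphi_\omega^{(n)}$ is a local diffeomorphism at $x$. Thus $\dim_H(W\setminus Z)\le D-1+\delta$ almost surely, and we let $\delta\to0$ along a sequence.

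In the analytic case we may assume $\mathcal M_+\ne\emptyset$. Each $\det D\varphi_\omega^{(n)}$ is analytic and nonzero on $\mathcal M_+$, so its zero set has dimension at most $D-1$. ∎

### 3.3 Two Deterministic Tools

Suppose that $x^*$ has an elliptic pair. For $p\in\mathcal M$ near $x^*$, define $P_p$ and $T_p$ as in Section 2.2. The eigenvalues of $T_p$ on $P_p$ are still non-real. Thus $T_p$ acts as a rotation on the projective line of $P_p$, for a metric depending continuously on $p$.

**Lemma 3.3.** *There are $\delta>0$ and $l_1\in\mathbb N$ such that the following holds for all $p$ near $x^*$.*

*(i) Let $(A,R)$ be $(A_1,T)$ or $(A_1^{-1},T^{-1})$, and let $l_0\ge0$. Any arc of length $\varepsilon<\delta$ is mapped over an arc of length $\delta$ by a product of $O(\log(1/\varepsilon))$ factors $AR^l$ with $l_0\le l<l_0+l_1$.*

*(ii) Every orbit of the semigroup generated by $A_1,A_2$ is dense in the projective line of $P_p$.*

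**Proof.** Since $s_1>1$, the map $A$ has a repelling fixed point. It therefore expands some arc $I$ of length $3\delta$ by a fixed factor greater than one. As $\vartheta/\pi$ is irrational, there is $l_1$ such that any $l_1$ consecutive points of a $T$-orbit meet every arc of length $\delta/2$. With $\delta$ in place of $\delta/2$, this persists near $x^*$.

For (i), rotate the midpoint of the given arc into the middle third of $I$, apply $A$, and repeat. For (ii), apply (i) with the inverse matrices to a target arc. The resulting arc meets the forward $T$-orbit of every point. ∎

The next lemma is a form of Poincaré's parametrization of an unstable manifold.

**Lemma 3.4.** *Let $Y$ be a compact set of fixed points of a smooth map $g$. Suppose that $T_y=Dg(y)$ preserves a subspace $P_y$, is the identity on $P_y^\perp$, and multiplies some norm on $P_y$ by $\mu_y>1$. Assume these data are continuous in $y\in Y$. Let $\Pi_y$ be the orthogonal projection onto $P_y$, and put*
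$$S_y=T_y\Pi_y+\mu_y(I-\Pi_y),\qquad H_{y,k}(\zeta)=g^k(y+S_y^{-k}\zeta).$$
*Then there are $C^2$ maps $h_y:P_y\to\mathbb R^D$ with $h_y(\zeta)=y+\zeta+O(|\zeta|^2)$ such that, as $k\to\infty$, uniformly in $y$ and in bounded $\zeta$:*

*(i) $H_{y,k}\to h_y\circ\Pi_y$ in $C^2$;*

*(ii) if $|\Pi_y\zeta|\le1$, then $\max_{j\le k}|g^j(y+S_y^{-k}\zeta)-y|\le C|\Pi_y\zeta|+o(1)$.*

**Proof.** Omit the index $y$, and use a norm with $\|T\|=\mu$ and $|S\zeta|=\mu|\zeta|$. Near $y$ we have $\|Dg(x)\|\le\mu(1+C|x-y|)$. Let $x=y+S^{-k}\zeta$ with $\zeta$ in a small fixed ball. Since $\sum_{j\le k}\mu^{j-k}$ is bounded, induction on $j\le k$ gives
$$|g^j(x)-y|\le2|\zeta|\mu^{j-k},\qquad\|Dg^j(x)\|\le2\mu^j .$$
For $l=2$ and then $l=3$, the chain rule gives
$$\|D^lg^{j+1}(x)\|\le\mu(1+C\mu^{j-k})\|D^lg^j(x)\|+C\mu^{lj},$$
so $\|D^lg^j(x)\|\le C\mu^{lj}$. Thus the $H_k$ are bounded in $C^3$ on the ball. On a smaller ball, Taylor's formula for $g^j$ yields
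$$H_k(\zeta)=H_{k-j}\big(\Pi\zeta+\mu^{-j}(I-\Pi)\zeta+O(\mu^{j-k})\big).$$
Taking $j=1$ shows that $H_k|_P$ converges uniformly to a map $h$. Taking $j=\lfloor k/2\rfloor$ shows that $H_k\to h\circ\Pi$. The $C^3$ bound upgrades this to $C^2$ convergence. The identity $H_k=g^j\circ H_{k-j}\circ S^{-j}$, with $j$ fixed, extends it to bounded sets.

For (ii), write $g^j(y+S^{-k}\zeta)=H_j(S^{j-k}\zeta)$. This is $y+o(1)$ for $j\le k/2$, and $h(T^{j-k}\Pi\zeta)+o(1)$ for $j>k/2$. ∎

### 3.4 Needles

In Sections 3.4–3.6 we assume the hypotheses of Theorem B.

**Definition 3.5.** A *needle* of size $\rho$, with base point $p\in\mathcal M$ and unit direction $e\in\mathcal N(p)$, is a $C^1$ curve $\gamma:[-\rho,\rho]\to\mathbb R^D$ such that
$$|\gamma(0)-p|\le\rho^{3/2},\qquad\sup_t|\gamma'(t)-e|\le\rho^{1/2}.$$
A word *turns* $\gamma$ into a needle $\tilde\gamma$ if it maps a closed subarc of $\gamma$ to $\tilde\gamma$, up to reparametrization. It does so with *displacement* at most $d$ if this subarc, all its successive images and the new base point lie within distance $d$ of $p$.

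Bounds on displacements add when words are concatenated.

**Lemma 3.6.** *There are $r_1,b,c>0$ with the following property. For every small $\rho$ there is $m\ge1$ such that, for each needle of size $\rho$ based in $B_{r_1}$, with probability at least $1-\rho^c$ the word $\omega_1\dots\omega_m$ turns it into a needle of any prescribed size in $[\rho^{1+b},\rho^{1-b}]$. The displacement is at most $\rho^{1/2}$.*

**Proof.** Write $\lambda_i=\lambda_i(x^*)$, $\kappa=\min(\lambda_1,-\lambda_2)\le\log L$ and $\varepsilon=\kappa/8$. For $\Psi=\Psi^{(m)}_\omega(p)$, consider the event
$$|\Psi e|\ge e^{(\lambda_1-\varepsilon)m},\qquad\|\Psi\|\le e^{(\lambda_1+\varepsilon)m},\qquad\|\wedge^2\Psi\|\le e^{(\lambda_1+\lambda_2+\varepsilon)m}.\tag{3.2}$$
By (F1) and Furstenberg's theorem, $k^{-1}\mathbb E\log|\Psi^{(k)}(x^*)e|\to\lambda_1$ uniformly over unit vectors $e$ (Bougerol and Lacroix, 1985, Section A.III.3). Fix $k$ for which the three inequalities hold in logarithmic mean at $x^*$, strictly and with $\varepsilon/2$ in place of $\varepsilon$. They persist for $p$ in a small ball $B_{r_1}$. In particular, we may assume $\mathcal M\cap B_{r_1}\subseteq\mathcal M_+$. Cutting the word into blocks of length $k$ and applying the Azuma–Hoeffding inequality shows that (3.2) fails with probability at most $Ce^{-cm}$, uniformly in $p$ and $e$.

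Now set
$$m=\Big\lfloor\frac{\log(1/\rho)}{8\log L}\Big\rfloor,\qquad\delta=e^{-\kappa m/2},\qquad b=\frac{\kappa}{48\log L}.$$
Then $L^m\le\rho^{-1/8}$ and $\rho^{1/16}\le\delta\le C\rho^{3b}$. Assume (3.2), and write $\Psi e=\Lambda u$ with $\Lambda>0$ and $|u|=1$. We obtain
$$\Lambda\ge\delta^{-1},\qquad\|\Psi\|\le\Lambda\delta^{-1/2},\qquad|\Psi y\wedge u|\le\delta^{3/2}|y|\quad\text{for }y\in\mathcal N(p).\tag{3.3}$$

Let $\Gamma=\varphi_\omega^{(m)}\circ\gamma$ and $\tau(t)=\langle\Gamma(t)-p,u\rangle$. By (3.1),
$$\Gamma'=\Lambda u+\Phi^{(m)}_\omega(\gamma'-e)+O(\rho^{3/4}).$$
Recall that $\Phi_\omega^{(m)}$ is the identity on the tangent space of $\mathcal M$. By (3.3), $\tau'\ge\Lambda/2$, and the component of $\Gamma'$ orthogonal to $u$ is $O(\rho^{1/2})$. We can therefore use $\tau$ as a parameter, and
$$d\Gamma/d\tau=u+O(\delta\rho^{1/2}).$$
Since $\tau(0)=O(\Lambda\delta^{-1/2}\rho^{3/2})$, the function $\tau$ vanishes at some $t_0=O(\delta^{-1/2}\rho^{3/2})$. Its range contains $[-\rho/(4\delta),\rho/(4\delta)]$.

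Put $y=\gamma(t_0)-p=O(\delta^{-1/2}\rho^{3/2})$, and let $y_T$ be its tangential part. The vector $\Gamma(t_0)-p=\Phi_\omega^{(m)}y+O(\rho^2)$ is orthogonal to $u$. By (3.3) it therefore equals $y_T+O(\delta\rho^{3/2})$. Choose $p'\in\mathcal M$ with $p'=p+y_T+O(|y|^2)$, and a unit vector $e'\in\mathcal N(p')$ with $e'=u+O(|y|)$.

Relative to $(p',e')$, the errors in position and direction are $O(\rho^{3/2+3b})$ and $O(\rho^{1/2+3b})$. The available half-length is at least $c\rho^{1-3b}$. For small $\rho$, this gives needles of all the stated sizes. The displacement bound follows from (3.1). ∎

### 3.5 Splitting a Needle

**Lemma 3.7.** *After decreasing $r_1$, the following holds. Fix a sufficiently small $\rho'$. If $\rho$ is small enough, then for every needle of size $\rho$ based in $B_{r_1}$, some word of length at most $(\log\rho)^2$ turns it into two needles of size $\rho'$. They come from disjoint parameter intervals, and the displacement is at most $\sqrt{\rho'}$.*

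**Proof.** Apply Lemma 3.4 to $g=\mathcal G_1\circ\mathcal G_2$ and the minima near $x^*$, with $\mu_p=\sqrt{s_1s_2}$. The quadratic term of $H_{p,k}|_{P_p}$ is $\sum_{j=1}^kT^{j-1}g_2(T^{-j}\zeta)$. Hence
$$f_1(h_p(t\zeta_0))=\beta(p)t^2+o(t^2),$$
where $\zeta_0$ and $\beta(p)$ are defined at $p$ as in (2.1). By continuity, $\beta(p)\ne0$ near $x^*$.

Let $\zeta\in P_p$ be a unit vector close to, but different from, $\pm\zeta_0$. The function $t\mapsto f_1(h_p(t\zeta))$ vanishes at $0$ with a small nonzero derivative. Its second derivative is bounded away from zero on a fixed interval. It therefore has a second simple zero $t_1\ne0$, which tends to $0$ as $\zeta\to\pm\zeta_0$. Thus there is a nonempty open set of directions for which $|t_1|<(\rho')^2$. Call these directions *admissible*.

It suffices to show that, in any sequence of needles $\gamma_n$ with sizes $\rho_n\to0$, infinitely many can be split. Choose $k_n$ with $1\le\rho_n\mu_{p_n}^{k_n}<\mu_{p_n}$. Passing to a subsequence, assume that
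$$p_n\to p,\qquad e_n\to e,\qquad\rho_nS_{p_n}^{k_n}\to J .$$
The matrix $J$ is invertible and commutes with $T_p$ and $\Pi_p$. We build the word in three stages.

*Steering.* By (F1) at $p$, the linear part of some word moves $e$ out of $P_p^\perp$. The matrices $A_1,A_2$ commute with $\Pi_p$. By Lemma 3.3(ii), we can extend this word to a word $w$, with linear part $B$ at $p$, such that $v=\Pi_pJBe$ has an admissible direction. We may also arrange $|v|\ge1$, by appending a large power of $g$ whose rotation is close to the identity.

*Bending.* We have $w(\gamma_n(\rho_nt))=p_n+\rho_n\sigma_n(t)$, where $\sigma_n(t)\to tBe$ in $C^1[-1,1]$. By Lemma 3.4,
$$g^{k_n}\big(w(\gamma_n(\rho_nt))\big)\longrightarrow\Gamma(t):=h_p(tv)\quad\text{in }C^1[-1,1].$$
The curve $\Gamma$ crosses $\Sigma=\{f_1=0\}$ transversally at the parameters $0$ and $t_1/|v|$. Both crossing points are within $C(\rho')^2$ of $p$.

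*Straightening.* The hypersurface $\Sigma$ consists of fixed points of $\mathcal G_1$. Lemma 3.4 applies to those near $x^*$, with $P_y$ spanned by the unit normal $n_y$ and $\mu_y=\eta|\nabla f_1(y)|^2-1>1$. Denote the resulting maps by $\hat h_y$. At a crossing $y=\Gamma(t_*)$, put $\alpha=\langle\Gamma'(t_*),n_y\rangle\ne0$. As $j\to\infty$ through even integers,
$$\mathcal G_1^j\big(\Gamma(t_*+\mu_y^{-j}t/\alpha)\big)\longrightarrow\hat h_y(tn_y)\quad\text{in }C^1[-\rho',\rho'].$$
The limit has midpoint $p+O((\rho')^2)$ and derivative $n_p+O(\rho')$. It therefore satisfies the needle inequalities strictly.

Fix $j$ large, and then take $n$ large. We obtain two needles based at $p_n$, coming from disjoint subarcs. By Lemma 3.4(ii), their intermediate images stay within $C\rho'\le\sqrt{\rho'}$ of $p_n$. The word has length $k_n+O(1)\le(\log\rho_n)^2$. ∎

### 3.6 Non-Existence of a Center-Stable Manifold

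Say that a needle has *level* $j$ if its size is $\rho_j=\exp(-(1+b)^j)$. Lemma 3.6 allows us to move from level $j$ to either neighboring level.

**Lemma 3.8.** *Let $j$ be large. With probability at least $1-2\rho_j^c$, a given needle of level $j$ based in $B_{r_1/2}$ is turned, at a finite stopping time, into two needles of level $j+1$. They come from disjoint parameter intervals, and the displacement is at most $5\rho_j^{1/2}$.*

**Proof.** Apply Lemma 3.6 repeatedly, always increasing the level. With probability at least $1-\sum_{l\ge j}\rho_l^c\ge1-2\rho_j^c$, this never fails. It then supplies a needle of each level $l\ge j$ at a deterministic time $t_l$.

Fix a level $j^*\ge j$ at which Lemma 3.7 applies with $\rho'=\rho_{j+1}$. An *attempt* from level $l\ge j^*$ consists of returning to level $j^*$ by Lemma 3.6 and then seeing a splitting word in the seed. Given the letters up to $t_l$ and the existence of the level-$l$ needle, it succeeds with probability at least
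$$\pi_0=\tfrac12N^{-(\log\rho_{j^*})^2}.$$
Its outcome is known by a deterministic time $t_l'$.

Choose levels $l_1<l_2<\dots$ with $t_{l_{i+1}}\ge t'_{l_i}$. The probability that the first $k$ of these attempts are available and all fail is at most $(1-\pi_0)^k$. Hence, on the event of the first paragraph, some attempt succeeds almost surely. The total displacement is at most $2\sum_{l\ge j}\rho_l^{1/2}+\rho_{j+1}^{1/2}\le5\rho_j^{1/2}$. ∎

**Proof of Theorem B.** Fix $r>0$, a unit vector $e\in\mathcal N(x^*)$ and a large $j$. For $z\perp e$ with $|z|\le\rho_j^{3/2}$, the segment $\gamma_z(t)=x^*+z+te$ is a needle of level $j$.

Apply Lemma 3.8 to $\gamma_z$, then to each resulting needle from its own stopping time, and so on. The displacements along any branch sum to less than $\min(r,r_1/2)$. By the strong Markov property and a union bound, the entire binary tree exists with probability at least
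$$1-\varepsilon_j,\qquad\text{where }\varepsilon_j=\sum_{k\ge0}2^{k+1}\rho_{j+k}^c\longrightarrow0\quad\text{as }j\to\infty .$$
No independence between branches is needed.

Each branch gives nested closed subintervals of $\gamma_z$. Take a point in their intersection. Since the displacements are summable, the base points converge in $\mathcal M$. The orbit of the chosen point converges to the same limit and stays in $B_r$. Distinct branches give distinct points. Thus $\gamma_z\cap W_r(\omega)$ is uncountable with probability at least $1-\varepsilon_j$.

The set of pairs $(\omega,z)$ with this property is analytic, hence measurable (Kechris, 1995, Section 29). By Fubini's theorem, with probability at least $1-\varepsilon_j$, the intersection is uncountable for a set of $z$ of positive measure. On the other hand, a set of finite $\mathcal H^{D-1}$-measure meets almost every line of a given direction in finitely many points (Mattila, 1995, Theorem 7.7). Hence $W_r(\omega)$ is not σ-finite with probability at least $1-\varepsilon_j$.

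Let $j\to\infty$, and intersect over rational $r$. For small $r$ we have $W_r\subseteq W\setminus Z$, so Theorem A gives the dimension. ∎

### 3.7 A Network Adapted to the Seed

We now assume the hypotheses of Theorem C. The component of $x$ in $P^\perp=\mathcal M$ never moves, and our perturbation will not depend on it. It therefore suffices to work in $P$ and find an open set of orbits converging to $0$. Note that
$$\lambda_1+\lambda_2=\tfrac12\log(s_1s_2)<0 .$$

Extend the seed to a two-sided i.i.d. sequence. Let $\Phi_{t,n}$ be the linear evolution from time $t$ to time $n$, and let $E_t^u,E_t^s$ be the Oseledets lines. The first depends on the letters up to time $t$, and the second on the later letters.

**Lemma 3.9.** *Fix a small $\varepsilon>0$, and put $m_k=\lceil k^{2/3}\rceil$ and $\hat a=a_1/|a_1|$. Almost surely, for all large $k$, there are times*
$$t_k=(1+\varepsilon)^k\big(1+O(\varepsilon^2)\big)\quad\text{with }\omega_{t_k+1}=2,$$
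*and unit vectors $u_k\in E^u_{t_k}$ and $v_k\in E^s_{t_k}$ within $Cs_1^{-m_k}$ of $\hat a$, with the following property. Define $b_k(n)=\Phi_{t_k,n}u_k$ for $n\le t_k$ and $b_k(n)=\Phi_{t_k,n}v_k$ for $n>t_k$. Then*
$$|b_k(n)|\le Ce^{-c|n-t_k|}\ \text{ for all }n,\qquad|b_k(n)-u_k|\ge c\ \text{ for }n\ne t_k.\tag{3.4}$$

**Proof.** The laws of $E^u_t$ and $E^s_t$ are stationary for the $A_i$ and the $A_i^{-1}$, respectively. They have no atoms, because the atoms of maximal mass would form a finite $T$-invariant set.

Say that $t$ has a *good past* if $E_t^u$ makes an angle at least $1/C$ with $a_1^\perp$, and $\|\Phi_{t,n}|_{E_t^u}\|\le Ce^{-c|n-t|}$ for $n\le t$. Define a *good future* in the same way, using $E_t^s$, $a_2^\perp$ and $n\ge t$. Choose the constants so that each event has probability greater than $3/4$.

*The word.* Let $I_0$ be an arc of length $\delta/2$ centered at the line through $a_2$, with $\delta$ from Lemma 3.3. Since $s_2<1$, there is a fixed $m'$ such that $A_2^{-m'}$ maps the stable line of any good future into $I_0$. Consider
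$$w_k=1^{m_k}\,(21)^{m_k}\,w_k'\,2^{m'},$$
read from left to right. We choose $w_k'$ so that $(21)^{m_k}w_k'$ maps the arc of length $s_1^{-m_k}$ centered at $\hat a$ over $I_0$. By Lemma 3.3(i) and one final rotation, $w_k'$ can be made of $O(m_k)$ blocks of bounded length, with matrices $A_1T^l$ or $T^l$. As $s_1s_2<1$, a large $l_0$ makes the norm of every block at most $1/2$.

Suppose that $w_k$ occurs with a good past at its start and a good future at its end. Let $t_k$ be the time just after its first $m_k$ letters. Then both Oseledets lines at $t_k$ are within $Cs_1^{-m_k}$ of $\hat a$. Going backward, $u_k$ contracts geometrically through $1^{m_k}$ and then through the good past. Going forward, $v_k$ contracts geometrically through the blocks and then through the good future. This proves the first bound in (3.4).

The second bound now needs checking only for bounded $|n-t_k|$. For such $n\ne t_k$, the vector $b_k(n)$ tends as $k\to\infty$ to one of
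$$(-s_1)^{-i}\hat a,\qquad T^i\hat a,\qquad A_2T^{i-1}\hat a\qquad(i\ge1).$$
None equals $\hat a$, because $s_1>1$ and $T^i$ has no real eigenvector in $P$.

*Its occurrence.* Let $\ell=|w_k|=O(k^{2/3})$, and let $I_k$ be the set of integers in $[(1+\varepsilon)^k,(1+\varepsilon^2)(1+\varepsilon)^k]$. Let $X_t$ indicate that $\omega_{t+1}\dots\omega_{t+\ell}=w_k$. Let $Y_t$ indicate a good past at $t$, and $Y_t'$ a good future at $t+\ell$.

For each choice $Z_t=1$, $Z_t=Y_t$ or $Z_t=Y_t'$, the variables $(X_t-2^{-\ell})Z_t$ are centered. They are uncorrelated at distances at least $\ell$, so their sum over $I_k$ has variance at most $2\ell|I_k|$. Since $|I_k|$ grows exponentially and $\ell=o(k)$, Chebyshev's inequality and Borel–Cantelli show that this sum is $o(2^{-\ell}|I_k|)$ almost surely.

Birkhoff's theorem gives $\sum_{I_k}(Y_t+Y_t'-1)\ge|I_k|/2$ for large $k$. Therefore $\sum_{I_k}X_t(Y_t+Y_t'-1)>0$, which provides the required occurrence. ∎

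**Proof of Theorem C.** Fix a two-sided seed for which Lemma 3.9 and Oseledets' theorem hold. Almost every one-sided seed has such an extension. The gaps $\Delta_k=t_{k+1}-t_k$ grow exponentially and satisfy
$$\Delta_{k+1}/\Delta_k=1+O(\varepsilon),\qquad\Delta_k\le2\varepsilon t_k .\tag{3.5}$$
All constants in $O(\varepsilon)$ terms are independent of $\varepsilon$, which is chosen at the end.

*Step 1: a pseudo-orbit.* Choose amplitudes $\alpha_k\in[e^{-\sqrt k},2e^{-\sqrt k}]$, and define
$$x_n=\alpha_kb_k(n)+\alpha_{k+1}b_{k+1}(n)\qquad\text{for }t_k<n\le t_{k+1}.$$
Then $x_n\to0$. The sequence follows linear SGD except at the times $t_k$, where the error is
$$d_k=x_{t_k+1}-A_2x_{t_k}=O(s_1^{-m_k}).$$

Put $r_j=e^{-2\sqrt j}$. We claim that the amplitudes can be chosen so that, for all large $j$,
$$|x_n-x_{t_j}|\ge2r_j\qquad\text{whenever }n\ne t_j.\tag{3.6}$$
Choose them independently and uniformly. If $|n-t_j|\le j$, then $x_n=\alpha_jb_j(n)+o(r_j)$, and (3.6) follows from (3.4).

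If $|n-t_j|>j$, then $x_n=x_n'+o(r_j)$, where $x_n'$ does not depend on $\alpha_j$. Failure of (3.6) requires $\big||x_n'|-\alpha_j\big|\le3r_j$, which has probability at most $6e^{-\sqrt j}$. By (3.4), failure is possible only when $n$ is within $O(\sqrt j)$ of some $t_k$ with $k=O(j)$. There are $O(j^{3/2})$ such times, so Borel–Cantelli proves the claim.

*Step 2: the perturbation.* Take $k_0$ large. By (3.6), the balls $U_k$ with centers $x_{t_k}$ and radii $r_k$, for $k\ge k_0$, are disjoint. Choose symmetric matrices $M_k=O(s_1^{-m_k})$ with
$$M_ku_k=A_2(v_k-u_k).$$
Let $\chi$ be a smooth function supported in the open unit ball and equal to one on the ball of radius $1/2$. On $U_k$, write $\xi=x-x_{t_k}$ and set
$$V(x)=\chi(\xi/r_k)\Big(\langle d_k,\xi\rangle+\tfrac12\langle M_k\xi,\xi\rangle\Big),\qquad\tilde f_2=f_2\sqrt{1-\frac{2V}{\eta f_2^2}}\, .$$
Outside these balls, set $V=0$ and $\tilde f_2=f_2$.

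Since $\langle a_1,a_2\rangle\ne0$, we have $|f_2|\ge ce^{-\sqrt k}$ on $U_k$. Also, $s_1^{-m_k}$ decays faster than every power of $r_k$. Hence each derivative of $V$ and of $\tilde f_2-f_2$ on $U_k$ decays faster than every power of $r_k$. Both functions are therefore smooth, flat at $0$, and arbitrarily $C^\infty$-small for large $k_0$. The zero set of $f_2$ is unchanged, which proves (i).

The new SGD map is $x\mapsto A_2x+\nabla V(x)$. It is a $C^1$-small perturbation of an invertible linear map, which proves (ii).

By construction and (3.6), $(x_n)_{n\ge t_{k_0}}$ is an exact orbit of the new network. Moreover, for a small fixed $c$, the map applied to $x_n$ is *affine* on the ball of radius $c|x_n|^2$ around it. For $n=t_k$, this ball lies in the region where $\chi=1$. For other $n$, an intersection with $U_j$ would force $|x_n|\le Ce^{-\sqrt j}$. The radius would then be less than $r_j$, contradicting (3.6).

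Finally, for $t_k<n\le t_{k+1}$, the linear evolution from $n$ to $t_{k+1}$ and (3.5) give
$$|x_n|\ge L^{-\Delta_k}|x_{t_{k+1}}|\ge e^{-O(\varepsilon)n}.\tag{3.7}$$

*Step 3: contraction.* Let $D_n$ be the derivative along this orbit from time $t_{k_0}$ to time $n$. Put $F_j=\Phi_{t_j,t_{j+1}}$ and $R_j=I+A_2^{-1}M_j$. Then $R_ju_j=v_j$, and
$$D_n=\Phi_{t_k,n}R_kF_{k-1}R_{k-1}\cdots F_{k_0}R_{k_0}\qquad\text{for }t_k<n\le t_{k+1}.$$
Decompose $F_j=F_j^u+F_j^s$ along the Oseledets splitting. The angle between the two lines decays at most subexponentially, so
$$\|F_j^u\|\le e^{\lambda_1\Delta_j+o(t_j)},\qquad\|F_j^s\|\le e^{\lambda_2\Delta_j+o(t_j)}.$$
Since $R_j$ maps the unstable line onto the stable line, $F_j^uR_jF_{j-1}^u=0$. Each of the other three terms of $F_jR_jF_{j-1}$ contains a stable factor.

Group the factors of $D_n$ in consecutive pairs and use (3.5). The leftover factors cover only $O(\varepsilon)n$ steps, so
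$$\|D_n\|\le C\exp\Big(\Big(\frac{\lambda_1+\lambda_2}{2}+O(\varepsilon)\Big)n\Big).$$
For small $\varepsilon$, this and (3.7) give $\|D_n\|\le C|x_n|^2$.

It follows by induction that, for every sufficiently small $\xi$, the orbit of $x_{t_{k_0}}+\xi$ stays in the affine regions of Step 2. It therefore equals $x_n+D_n\xi$, which tends to $0$. Pulling this ball back to time zero by the SGD diffeomorphisms gives a nonempty open set $O\subseteq P$. Every initialization in $O+U$ converges to a point of $U$, which proves (iii). ∎

## Appendix A. The Hypotheses of Theorems B and C

**Proposition A.1.** *Among elliptic pairs with $s_1s_2>1$, we have $\beta\ne0$ for almost all gradients and Hessians. For all $D>N\ge2$, the hypotheses of Theorem B hold for a set of gradients and Hessians of positive measure, and hence for some quadratic functions $f_i$. The hypotheses of Theorem C hold for a set of pairs $(a_1,a_2)$ of positive measure.*

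**Proof.** Every triple $(s_1,s_2,\vartheta)$ in Definition 2.1 comes from linearly independent vectors, because $(\sqrt{s_1}+\sqrt{s_2})^2\le(1+s_1)(1+s_2)$.

*The coefficient $\beta$.* It is linear in the Hessians. In a frame adapted to $a_1,a_2$, its coefficients are analytic on the connected set $\{s_1>1,\ s_1s_2>1,\ 0<\vartheta<\pi\}$. It thus suffices to show that it is a nonzero functional when $\cos\vartheta>0$.

Take $D^2f_1=0$, and take $D^2f_2$ supported on $P$. The cubic term $\mathcal C$ of $\mathcal L_2$ can then be any cubic form on $P$ divisible by $\langle a_2,\cdot\rangle$, and $g_2=-\eta A_1\nabla\mathcal C$. The matrices $T^kA_1$ are symmetric and $A_1a_1=-s_1a_1$. Viewing $\mathcal C$ as a functional on $\operatorname{Sym}^3P$, we get
$$\beta=3\eta s_1\,\mathcal C(\Theta),\qquad\Theta=\sum_{k\ge0}(T^ka_1)\,(T^{-k-1}\zeta_0)^2 .$$
This vanishes for all such $\mathcal C$ only if $\Theta$ is a multiple of $v^3$, where $v$ spans $P\cap a_2^\perp$.

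Let $Tz=\tau z$ with $\tau=\sqrt{s_1s_2}\,e^{i\vartheta}$. Normalize $z$ so that $T^{-1}\zeta_0=z+\bar z$, and write $a_1=\alpha z+\bar\alpha\bar z$. The coefficients of $z^3$ and $z^2\bar z$ in $\Theta$ are
$$\frac{\alpha}{1-\tau^{-1}}\qquad\text{and}\qquad\frac{2\alpha}{1-\bar\tau^{-1}}+\frac{\bar\alpha}{1-\bar\tau\tau^{-2}} .$$
If $\cos\vartheta>0$, then $\cos3\vartheta<\cos\vartheta$, so $|1-\bar\tau\tau^{-2}|>|1-\tau^{-1}|$. The second coefficient therefore has modulus less than three times that of the first. For a multiple of a real cube, the factor is exactly three. Hence $\beta\not\equiv0$.

*The exponents.* Start with $N=2$ and an elliptic pair with $s_1s_2=1$, so that $\lambda_1+\lambda_2=0$. The matrices $A_i|_P/\sqrt{s_i}$ generate an unbounded group. It preserves no finite union of lines, since it contains an irrational rotation. Furstenberg's theorem (1963) gives $\lambda_1>\lambda_2$, and thus $\lambda_1>0>\lambda_2$.

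All Lyapunov exponents of a finite family of invertible matrices depend continuously on the matrices (Avila et al., 2023, Theorem A). These inequalities therefore persist nearby, on both sides of $s_1s_2=1$. This settles Theorem C and the case $N=2$ of Theorem B.

For larger $N$, add mutually orthogonal gradients with $\eta|a_i|^2=1/2$, all orthogonal to $P$. The old exponents are multiplied by $2/N$, and the new ones equal $-(\log2)/N$. Almost every sufficiently small perturbation is regular, keeps an elliptic pair with $s_1s_2>1$, and satisfies $\lambda_1>0>\lambda_2$. ∎
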